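# Sharp convergence rates of finite-dimensional approximations for mixed-integer control of transport equations on networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study direct discretizations of optimal control problems for transport equations on a network with $n$ arcs, where time-dependent mixed-integer controls switch the node conditions. The data are bounded and Lipschitz continuous, and there are neither state constraints nor limits on switching. If the travel times have rational rank $d\ge2$, we determine the worst-case loss caused by a control grid of size $h$, up to a constant factor and for all small $h$. For almost all travel times, the order of convergence is $1/n$. Moreover, there are instances in which accuracy $\varepsilon$ requires at least a multiple of $\varepsilon^{-(d-1)}$ switchings, however they are placed. For monotone linear schemes, we give a necessary and sufficient condition for the discrete optimal values to converge for all data. For semilinear networks of $n\ge2$ pipes, including gas pipes with friction, the worst-case order lies between $1/(n+2)$ and $1/n$ for almost all pipe lengths.

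**Keywords:** optimization with differential equations, mixed-integer optimal control, hyperbolic networks, optimal value function, Diophantine approximation

## 1. Introduction

Closing a valve or starting a compressor sends a wave through a gas network. The wave reaches other nodes after a delay and interacts there with later decisions. Canal systems and chemical plants behave similarly, and their operation leads to hyperbolic equations on a graph with switched node conditions; see Hante, Leugering and Seidman (2009). A common way to optimize such a system is to put states and controls on a grid and to solve the resulting mixed-integer nonlinear program (MINLP).

Hante and Schmidt (2019) took up a question of Leugering on the convergence of such MINLPs under grid refinement. They treat ordinary differential equations (ODEs) with finitely many integer variables, and prove convergence of the optimal values under second-order conditions and a stability assumption on the integer feasible set. They leave the case of partial differential equations (PDEs) open. We address this case for transport networks, where the number of integer variables grows as the grid is refined. We ask which discretizations converge and how fine the grid has to be.

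For ODEs, rounding a relaxed control on a grid of size $h$ causes an error $O(h)$ (Sager, Bock and Diehl, 2012). Under regularity assumptions, the same holds for semilinear evolution equations (Hante and Sager, 2013) and for hyperbolic systems with distributed controls (Hante, 2017). These results rely on the dynamics averaging out fast switching. A signal created at a node, however, is transported without being averaged.

Our problem is therefore closer to control with delays. Relaxations of delayed controls were developed by Rosenblueth and Vinter (1991), Warga and Zhu (1992), Rosenblueth, Warga and Zhu (1997), and Stepanov (2002). These works show the importance of commensurability, but we are not aware of sharp approximation rates for incommensurate delays. The rational dependence structure of the travel times also governs stability under switching (Chitour, Mazanti and Sigalotti, 2016). Diophantine conditions are well known in the controllability of waves by real-valued controls; see Dáger and Zuazua (2006) and Ammari and Sini (2026).

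We prove three results for bounded Lipschitz data, without state constraints or limits on switching.

- If the travel times are not all commensurate, the worst-case loss due to the control grid is comparable to $h+\omega(\bar h)$. Here $\bar h$ is the distance of the travel times from the grid, and $\omega$ is an explicit arithmetic modulus (Theorem 2). For $n\ge2$ arcs of generic length, the order is $1/n$. Thus, although the PDE has one space dimension, the number of arcs enters the exponent of the required grid size.
- A consistent sequence of monotone linear schemes gives convergent optimal values for all data if and only if, up to $o(h)$, it acts as pure transport and preserves all integer relations between the travel times (Theorem 3).
- For semilinear pipe networks with $n\ge2$ generic lengths, the order is at least $1/(n+2)$. It is at most $1/n$ for a star of gas pipes with small friction and a single on/off compressor (Theorems 4 and 5).

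The upper bounds rest on a random resampling of time that almost commutes with all delays. This is a quantitative version of the tower constructions of ergodic theory (Ornstein and Weiss, 1980), and we build it by correlated sampling (Kleinberg and Tardos, 2002; Holenstein, 2009). Moduli similar to $\omega$ occur for linear flows on tori (Bounemoura and Fischler, 2013).

Section 2 introduces the problem and its discretization. Section 3 compares optimal values for different travel times, and Section 4 derives the convergence results from this comparison. Gas networks with friction are the subject of Section 5. Section 6 closes with open questions.

## 2. Problem statement

The network has arcs $a=1,\dots,n$. We scale space so that all signals move with speed one. Then $L_a>0$ is both the length and the travel time of arc $a$. The problem is

$$
\begin{aligned}
\varphi:=\inf_u\quad & J(u):=\int_0^T f(t,u(t),v(t))\,\mathrm dt\\
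\text{s.t.}\quad & \partial_tz_a+\partial_sz_a=0\ \text{ on }(0,T)\times(0,L_a),\qquad z_a(0,\cdot)=0,\\
& w_a(t)=z_a(t,0),\qquad v_a(t)=z_a(t,L_a),\\
& w(t)=G(t,u(t),v(t)),\qquad u(t)=(x(t),y(t))\in U.
\end{aligned}\tag{1}
$$

The states $z_a$ take values in $\mathbb R^\ell$. Controls are Borel functions with a continuous part $x$ and an integer part $y$, and $U$ is nonempty and compact. The map $G$ contains the topology and all node conditions. We understand solutions along characteristics, that is, $v_a(t)=w_a(t-L_a)$ with $w=0$ for negative times.

We write $|\cdot|$ for the $1$-norm and $|\cdot|_\infty$ for the maximum norm. Constants $C,c>0$ may depend on the data, including $L$, but not on controls or discretization parameters.

**Assumption 1** *The functions $f$ and $G$ are bounded and continuous. They are Lipschitz continuous in $(t,v)$ with a constant $\kappa\ge1$ that is independent of $u$.*

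**Example 1** A frictionless gas pipe in the acoustic approximation consists of two opposite arcs, one for each Riemann invariant. A valve between two pipes of equal diameter transmits the arriving waves $v_1,v_2$ if $y=1$ and reflects them if $y=0$:
$$w_1=yv_2+(1-y)v_1,\qquad w_2=yv_1+(1-y)v_2 .$$
With bounded supplies, the states are bounded a priori on $[0,T]$, so such couplings can be truncated without changing (1).

Convection–reaction equations $\partial_tz_a+\partial_sz_a=\psi_a(z_a)$ with Lipschitz continuous $\psi_a$ and $\psi_a(0)=0$ are covered as well. One absorbs the shooting operator of the ODE $z'=\psi_a(z)$ into $f$ and $G$.

A *grid control* is constant on each interval $[jh,(j+1)h)$, where $0<h\le1$. Let $\varphi_h$ be the infimum of $J$ over grid controls. Every method that returns a grid control loses at least $\varphi_h-\varphi$, however it treats the PDE.

To obtain an MINLP, we choose a time step $\tau$ with $h/\tau\in\mathbb N$, and set $t_i=i\tau$ and $N=\lceil T/\tau\rceil$. We describe a *monotone linear scheme* by its input–output weights $c_{a,j}\ge0$, where $\sum_{j\ge0}c_{a,j}=1$. The discrete problem is

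$$
\begin{aligned}
\hat\varphi:=\min\quad&\tau\sum_{i=0}^{N-1}f(t_i,u^i,v^i)\\
\text{s.t.}\quad&v_a^i=\sum_{j=0}^ic_{a,j}w_a^{i-j},\qquad w^i=G(t_i,u^i,v^i),\\
&u^i\in U,\qquad u^i=u^{i-1}\ \text{ if }t_i\notin h\mathbb Z .
\end{aligned}\tag{2}
$$

The *numerical travel time* $D_a$ is the random variable with $\mathbb P(D_a=j\tau)=c_{a,j}$. A sequence of discretizations is *consistent* if $h\to0$ and $D\to L$ in probability.

**Example 2** The upwind scheme with $M_a$ cells and Courant number $\nu_a=\tau M_a/L_a\le1$ reads
$$z_{a,j}^{i+1}=(1-\nu_a)z_{a,j}^i+\nu_az_{a,j-1}^i .$$
Here $D_a/\tau$ is a sum of $M_a$ independent geometric random variables. Hence $D_a$ has mean $L_a$ and variance $\tau L_a(1-\nu_a)/\nu_a$.

The method of characteristics with linear interpolation in time satisfies $|D_a-L_a|\le\tau$. Adjusting the wave speeds to the grid, as is customary in hydraulics (Wylie and Streeter, 1993), gives a deterministic $D\in(\tau\mathbb Z)^n$.

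We finally introduce the arithmetic quantities. A *relation* of $L$ is a vector $m\in\mathbb Z^n$ with $m\cdot L=0$. The group $\Gamma=\{m\cdot L:m\in\mathbb Z^n\}$ has a basis $\beta_1,\dots,\beta_d$, and $d$ is the *rational rank* of $L$. For $\varepsilon>0$ let

$$
\rho(\varepsilon):=\min\{R\in\mathbb N:\ 0<|m\cdot L|\le R\varepsilon\text{ for some }m\in\mathbb Z^n,\ |m|_\infty\le R\},\tag{3}
$$

and set
$$\omega(\varepsilon):=1/\rho(\varepsilon),\qquad \bar h:=\max_a\operatorname{dist}(L_a,h\mathbb Z)\le h/2 .$$
The function $\omega$ is nondecreasing and tends to zero with $\varepsilon$. If $d\ge2$, then $\bar h>0$.

Choose $d$ rationally independent travel times. Their combinations with coefficients in $\{0,\dots,R\}$ are $(R+1)^d$ distinct numbers in $[0,R|L|]$. By the pigeonhole principle, for every $R\in\mathbb N$ there is $m\in\mathbb Z^n$ with

$$|m|_\infty\le R,\qquad 0<|m\cdot L|\le|L|R^{1-d}.\tag{4}$$

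For $\varepsilon\le1$, it follows that

$$\omega(\varepsilon)\ge c\,\varepsilon^{1/d},\qquad\text{and}\qquad \varepsilon\rho(\varepsilon)\le C\omega(\varepsilon)\ \text{ if }d\ge2 .\tag{5}$$

Conversely, by the Borel–Cantelli lemma, almost every $L$ satisfies

$$|m\cdot L|\ge c_\alpha|m|_\infty^{1-n-\alpha}\qquad\text{for all }m\in\mathbb Z^n\setminus\{0\}\text{ and all }\alpha>0 .\tag{6}$$

For these $L$ we have $d=n$ and $\omega(\varepsilon)\le C_\alpha\varepsilon^{1/(n+\alpha)}$.

## 3. Optimal value functions with travel times as parameters

For a random vector $D\ge0$, define $(S_Dw)_a(t)=\mathbb E\,w_a(t-D_a)$ and consider

$$w(t)=G(t,u(t),S_Dw(t))\ \text{ on }[0,T],\qquad w(t)=0\ \text{ for }t<0 .\tag{7}$$

Fix $\gamma>0$ with $e^{-\gamma L_a/2}\le1/(4n\kappa)$ for all $a$. We call $D$ *admissible* if $\mathbb E\,e^{-\gamma D_a}\le1/(2n\kappa)$ for all $a$. All vectors in $\mathcal L:=\prod_a[L_a/2,2L_a]$ are admissible. So are the numerical travel times of a consistent sequence, from some index on.

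Let $J_D(u)=\int_0^Tf(t,u,S_Dw)\,\mathrm dt$, where $w$ solves (7). For $L'\in\mathcal L$, let $\varphi(L')$ and $\varphi_h(L')$ be the infima of $J_{L'}$ over all controls and over grid controls, respectively.

**Lemma 1** *Let Assumption 1 hold and let $D$ be admissible. Then (7) has a unique bounded Borel solution. Every bounded Borel function $\tilde w$ that vanishes for $t<0$ satisfies*

$$\Big|J_D(u)-\int_0^Tf(t,u,S_D\tilde w)\,\mathrm dt\Big|\le C\int_0^T|\tilde w-G(t,u,S_D\tilde w)|\,\mathrm dt .\tag{8}$$

*If $u$ is piecewise constant with at most $K$ jumps and $L'\in\mathcal L$, then*

$$|J_D(u)-J_{L'}(u)|\le C\sum_a\mathbb E\min\{1,(1+K)|D_a-L'_a|\}.\tag{9}$$

**Proof** With the weight $e^{-\gamma t}$, the right-hand side of (7) is a contraction with constant $1/2$, both in the supremum norm and in the $L^1$ norm. This gives existence and uniqueness. It also bounds $\|w-\tilde w\|_{L^1}$ by a multiple of the residual, which proves (8).

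Now let $w$ be the solution for $L'$, and let $V(t)$ be its total variation on $(-\infty,t]$. Then
$$V(t)\le C(1+K)+\kappa V(t-\min_aL'_a),$$
and a bounded number of iterations gives $V(T)\le C(1+K)$. Hence, for $r,r'\ge0$,
$$\|w_a(\cdot-r)-w_a(\cdot-r')\|_{L^1(0,T)}\le C\min\{1,(1+K)|r-r'|\}.$$
Thus $\|S_Dw-S_{L'}w\|_{L^1}$ is bounded by the right-hand side of (9). Apply (8) with $\tilde w=w$. □

An almost optimal control may oscillate arbitrarily fast. Sampling it at the grid points would destroy the correlations between $u(t)$ and $u(t-L_a)$, on which its cost depends. The next lemma provides sampling times that preserve most of these correlations.

**Lemma 2** *Let $\Lambda,L'\in\mathbb R^n$, $R\in\mathbb N$, and $\delta>0$ satisfy*

$$m\in\mathbb Z^n,\quad|m|_\infty\le R,\quad|m\cdot\Lambda|<2\delta\qquad\Longrightarrow\qquad m\cdot L'=0 .\tag{10}$$

*Then there is a jointly measurable random map $\sigma:\mathbb R\to\mathbb R$ with the following properties.*

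*(a) For every $t$, the variable $\sigma(t)-t$ has the law of $k\cdot(\Lambda-L')+\xi$, where $k$ and $\xi$ are independent and uniform on $\{1,\dots,R\}^n$ and $(-\delta,0]$.*

*(b) $\mathbb P\big(\sigma(t-\Lambda_a)\ne\sigma(t)-L'_a\big)\le2/R$ for all $t$ and $a$.*

*(c) $\mathbb P\big(\sigma(t)\ne\sigma(t')\big)\le2|t-t'|/\delta$ for all $t,t'$.*

*(d) The values of $\sigma$ at finitely many times are independent if no difference of two of these times lies in $\Delta:=\{m\cdot\Lambda:m\in\mathbb Z^n,\ |m|_\infty\le R\}+[-\delta,\delta]$.*

**Proof** For $k\in\{1,\dots,R\}^n$ let $I_k=(k\cdot\Lambda-\delta,k\cdot\Lambda]$. Consider the probability density
$$p=\frac1{R^n\delta}\sum_k\mathbf 1_{I_k}.$$
Telescoping in $k_a$ gives $\|p(\cdot+\Lambda_a)-p\|_{L^1}\le2/R$. Moreover, $\|p(\cdot+r)-p\|_{L^1}\le2|r|/\delta$. Define $\pi=k\cdot L'$ on $I_k$. This is unambiguous by (10), since overlapping intervals satisfy $|(k-k')\cdot\Lambda|<\delta$.

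Take a Poisson process of unit intensity on $\mathbb R\times(0,\infty)\times(0,\infty)$. The set $A_t=\{(r,\vartheta):0<\vartheta<p(r-t)\}$ has area one. Select the point of the process in $A_t\times(0,\infty)$ with the smallest last coordinate. Almost surely it exists for all $t$, because every $A_t$ is bounded and contains a rectangle with rational corners. Let $X_t$ be its first coordinate, and put
$$\sigma(t)=X_t-\pi(X_t-t).$$

The variable $X_t-t$ has density $p$, which gives (a). The sets $A_t$ and $A_{t'}$ are disjoint unless $t-t'\in\Delta$, which gives (d).

The times $t$ and $t'$ select the same point if the first point over $A_t\cup A_{t'}$ lies over $A_t\cap A_{t'}$. Therefore
$$\mathbb P(X_t\ne X_{t'})\le\|p(\cdot-t)-p(\cdot-t')\|_{L^1}.$$

Suppose that $X_t=X_{t-\Lambda_a}=X$. Then $X-t\in I_k$ and $X-t+\Lambda_a\in I_{k'}$ for some $k,k'$. The vector $m=k'-k-e_a$, with $e_a$ the $a$-th unit vector, satisfies $|m|_\infty\le R$ and $|m\cdot\Lambda|<\delta$. By (10), $k'\cdot L'=k\cdot L'+L'_a$. Hence $\sigma(t-\Lambda_a)=\sigma(t)-L'_a$, and (b) follows.

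For (c) we may assume $|t-t'|\le\delta$. If $X_t=X_{t'}$, the corresponding indices satisfy $|(k-k')\cdot\Lambda|<2\delta$. Then $\sigma(t)=\sigma(t')$ by (10). □

**Theorem 1** *Let Assumption 1 hold, and let $L',L''\in\mathcal L$ and $\Lambda\in(h\mathbb Z)^n$. If (10) holds, then*

$$\varphi_h(L'')\le\varphi(L')+C\Big(h+\frac1R+\delta+R|\Lambda-L'|+\frac{|\Lambda-L''|}{\delta}\Big).\tag{11}$$

*The estimate also holds for $h=0$, with $\varphi_0(L''):=\varphi(L'')$ and any $\Lambda\in\mathbb R^n$ that satisfies (10).*

**Proof** Let $u$ be a control and $w$ its solution for $L'$. Set $g=f(\cdot,u,S_{L'}w)$ on $[0,T]$. Outside $[0,T]$, extend $g$ and $w$ by zero and $u$ by a fixed element of $U$.

Write $\lfloor t\rfloor_h=h\lfloor t/h\rfloor$ and $\lfloor t\rfloor_0=t$. Take $\sigma$ from Lemma 2 and an independent variable $\zeta$ that is uniform on $[0,h]$. Define
$$\hat\sigma(t)=\sigma(\lfloor t\rfloor_h)-\zeta,\qquad\tilde u=u\circ\hat\sigma,\qquad\tilde w=\mathbf 1_{[0,T]}\,(w\circ\hat\sigma).$$
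If $h>0$, every realization of $\tilde u$ is a grid control. Furthermore,
$$|\hat\sigma(t)-t|\le\eta:=2h+\delta+R|\Lambda-L'| .$$

Call $t\in[0,T]$ *good* if its distance from each of $0,T,L''_1,\dots,L''_n$ exceeds $\eta$ and
$$\hat\sigma(t-L''_a)=\hat\sigma(t)-L'_a\qquad\text{for all }a .$$
We have $\lfloor t-\Lambda_a\rfloor_h=\lfloor t\rfloor_h-\Lambda_a$. By Lemma 2(b) and (c), the displayed identity for arc $a$ thus fails with probability at most
$$\frac2R+\frac2\delta\,\big|\lfloor t-L''_a\rfloor_h-\lfloor t-\Lambda_a\rfloor_h\big| .$$
The last absolute value is $h$-periodic in $t$ with mean $|L''_a-\Lambda_a|$, and it is constant if $h=0$. The expected measure of the times that are not good is therefore at most $C\varepsilon$, where $\varepsilon$ denotes the bracket in (11).

For good $t$ we have $\hat\sigma(t)\in[0,T]$ and
$$S_{L''}\tilde w(t)=(S_{L'}w)(\hat\sigma(t)).$$
Indeed, the $a$-th components agree by definition if $t>L''_a$, and both vanish if $t<L''_a-\eta$. Lipschitz continuity in time now gives
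$$|\tilde w(t)-G(t,\tilde u(t),S_{L''}\tilde w(t))|\le\kappa\eta,\qquad|f(t,\tilde u(t),S_{L''}\tilde w(t))-g(\hat\sigma(t))|\le\kappa\eta .$$
At all other times both quantities are bounded. Since $g\circ\hat\sigma$ vanishes outside $[-\eta,T+\eta]$, estimate (8) yields
$$\mathbb E\,J_{L''}(\tilde u)\le\mathbb E\int_{\mathbb R}g(\hat\sigma(t))\,\mathrm dt+C\varepsilon .$$

Let $\Xi$ have the law in Lemma 2(a) and be independent of $\zeta$. For $h>0$,
$$\mathbb E\int_{\mathbb R}g(\hat\sigma(t))\,\mathrm dt=\sum_{j\in\mathbb Z}h\,\mathbb E\,g(jh+\Xi-\zeta)=\mathbb E\int_{\mathbb R}g(r+\Xi)\,\mathrm dr=J_{L'}(u).$$
For $h=0$ the same holds without the sum. Hence $\varphi_h(L'')\le J_{L'}(u)+C\varepsilon$. Taking the infimum over $u$ proves (11). □

## 4. Convergence of MINLPs with discretized PDEs

The lower bounds come from switching patterns that have to repeat, with prescribed signs, after each travel time. Put $B=1+\max_aL_a$ and let $T\ge3B+1$. For a homomorphism $\chi:\Gamma\to\{-1,1\}$ and a Borel function $y:[0,T]\to\{-1,1\}$, define the *defect*
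$$E_\chi(y)=\sum_a\operatorname{meas}\{t\in[L_a,T]:\ y(t)\ne\chi(L_a)\,y(t-L_a)\}.$$

**Lemma 3** *(a) The infimum of $E_\chi$ is zero.*

*(b) Let $y$ be piecewise constant with $K$ jumps in $(0,2B+1)$. If $m\in\mathbb Z^n$ satisfies $|m\cdot L|\le1$ and $\chi(m\cdot L)=-1$, then*
$$1\le|m|_\infty E_\chi(y)+K|m\cdot L| .$$

*(c) If $y$ is a grid control with $K$ jumps in $(0,2B+1)$, then $K\bar h\le E_\chi(y)$.*

**Proof** (a) The numbers $\beta_1,\dots,\beta_d$ are rationally independent. By Kronecker's theorem (Cassels, 1957), for every $\varepsilon>0$ there is $\xi\ge1$ with $|e^{\mathrm i\xi L_a}-\chi(L_a)|\le\varepsilon$ for all $a$. For $y(t)=\operatorname{sign}\cos(\xi t)$, a defect can occur only where $|\cos(\xi t)|\le\varepsilon$. This set has measure at most $C\varepsilon$, uniformly in $\xi\ge1$.

(b) Write $m\cdot L$ as a sum of $|m|$ steps $\pm L_a$. As long as steps of both signs remain, take a positive one if the current sum is nonpositive and a negative one otherwise. Afterwards, the sums move monotonically to $m\cdot L$. Thus all partial sums lie in $[-B,B]$.

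Started at $t\in[B,B+1]$, this walk stays in $[0,2B+1]$. The starting points for which some step meets a defect have measure at most $|m|_\infty E_\chi(y)$. All other starting points satisfy $y(t+m\cdot L)=-y(t)$, so a jump lies between $t$ and $t+m\cdot L$. These points have measure at most $K|m\cdot L|$.

(c) Choose $a$ with $\operatorname{dist}(L_a,h\mathbb Z)=\bar h$, and let $t_0$ be one of the $K$ jumps. The open interval of radius $\bar h$ around $t_0+L_a$ lies in $[L_a,T]$ and contains no grid point. Hence $y$ is constant on it, whereas $y(\cdot-L_a)$ takes opposite values on its two halves. One half therefore consists of defects. The intervals for different jumps are disjoint. □

Thus a small defect requires many jumps, while on a grid every jump creates a defect. Our main result shows that this conflict determines the worst-case error.

**Theorem 2** *Let $L$ have rational rank $d\ge2$.*

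*(a) For all data satisfying Assumption 1 and all sufficiently small $h$,*
$$0\le\varphi_h-\varphi\le C\big(h+\omega(\bar h)\big).$$

*(b) There are data satisfying Assumption 1 such that, for all sufficiently small $h$,*
$$\varphi_h-\varphi\ge c\big(h+\omega(\bar h)\big).$$

*(c) For the data in (b), every control whose integer part has at most $K\ge1$ jumps, at arbitrary times, satisfies $J(u)-\varphi\ge cK^{-1/(d-1)}$.*

**Proof** (a) Round each $L_a$ to a nearest point $\Lambda_a\in h\mathbb Z$. With $\rho=\rho(\bar h)$, set
$$R=\Big\lfloor\frac{\rho-1}{2n}\Big\rfloor,\qquad\delta=\frac{(\rho-1)\bar h}4 .$$
For small $h$ we have $R\ge1$. If $|m|_\infty\le R$ and $m\cdot L\ne0$, the minimality in (3) gives $|m\cdot L|>(\rho-1)\bar h$. Hence
$$|m\cdot\Lambda|>(\rho-1)\bar h-nR\bar h\ge2\delta .$$
So (10) holds with $L'=L$. Theorem 1 with $L''=L$ gives $\varphi_h-\varphi\le C(h+1/\rho+\rho\bar h)$, and (5) proves the claim.

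(b) For $j=1,\dots,d$, define $\chi_j(k\cdot\beta)=(-1)^{k_j}$, $k\in\mathbb Z^d$. Take $T=3B+1$, $\ell=d$, $U=[0,1]\times\{-1,1\}^d$, $G_a=y$ for all $a$, and
$$f=|x-t/T|+\sum_{a,j}\min\Big\{1,\big(|y_j-\chi_j(L_a)v_{a,j}|-1\big)_+\Big\}.$$
Then
$$J(u)=\int_0^T|x(t)-t/T|\,\mathrm dt+\sum_jE_{\chi_j}(y_j),$$
and $\varphi=0$ by Lemma 3(a). For a grid control, the integral is at least $ch$.

For every $m\in\mathbb Z^n$ with $m\cdot L\ne0$, there are $m'\in\mathbb Z^n$ and $j$ such that

$$|m'|_\infty\le C|m|_\infty,\qquad|m'\cdot L|\le|m\cdot L|,\qquad\chi_j(m'\cdot L)=-1 .\tag{12}$$

To see this, write $m\cdot L=k\cdot\beta$ with $|k|_\infty\le C|m|_\infty$. Divide $k$ by the greatest common divisor of its entries, which makes some entry odd. Then express the $\beta_i$ by fixed integer combinations of the $L_a$.

Apply (12) to a vector $m$ that attains $\rho=\rho(\bar h)$ in (3). For small $h$ we have $\rho\bar h\le1$ by (5). For every grid control, Lemma 3(b) and (c) give
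$$1\le\Big(|m'|_\infty+\frac{|m'\cdot L|}{\bar h}\Big)E_{\chi_j}(y_j)\le C\rho\,E_{\chi_j}(y_j).$$

(c) Use (4) with $R=\lceil(2K|L|)^{1/(d-1)}\rceil$, so that $|m\cdot L|\le1/(2K)$. By (12) and Lemma 3(b), we obtain $1/2\le CR\,E_{\chi_j}(y_j)$ for some $j$. □

**Remark 1** Let $n\ge2$. By (5) and (6), the worst-case order is exactly $1/n$ for almost every $L$, in the following sense. The error is $O(h^{1/(n+\alpha)})$ for all data and all $\alpha>0$. For the data in (b), it is at least $ch^{1/n}$ whenever $\operatorname{dist}(L_1/h,\mathbb Z)\ge1/4$ and $h$ is small. By (c), adaptive grids cannot remove the dependence of the exponent on $n$.

We turn to the fully discrete problem (2). If $D$ is admissible, its state equations are uniquely solvable, because $c_{a,0}\le1/(2n\kappa)$. Applying (8) to the piecewise constant interpolant of $(w^i)$ shows that the discrete objective $\hat J$ satisfies

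$$|\hat J(u)-J_D(u)|\le C\tau\qquad\text{for all grid controls }u .\tag{13}$$

**Theorem 3** *Fix $L$, of any rational rank, and a consistent sequence of monotone linear discretizations. The following statements are equivalent.*

*(i) $\hat\varphi\to\varphi$ for all data $T,\ell,U,f,G$ satisfying Assumption 1.*

*(ii) There is a sequence of deterministic vectors $L'$ such that every relation of $L$ is a relation of $L'$ and $(D-L')/h\to0$ in probability.*

*If (ii) holds with $L'=L$, the optimal controls of (2) form a minimizing sequence for (1).*

**Proof** We first show that consistency alone gives $\limsup\hat\varphi\le\varphi$. By (8) and dominated convergence, $J$ is continuous with respect to convergence of the controls in measure. So $\varphi$ is the infimum over piecewise constant controls. Fix such a control $u$ and put $u_h=u(\lfloor\cdot\rfloor_h)$. The number of jumps of $u_h$ is bounded. Hence (9) and (13) give $\hat J(u_h)-J(u_h)\to0$, while $J(u_h)\to J(u)$.

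Assume (ii). Then $L'\to L$. Grid controls have at most $T/h$ jumps, so (9) and (13) show that

$$\sup\{|\hat J(u)-J_{L'}(u)|:\ u\text{ a grid control}\}\to0 .\tag{14}$$

In particular, $\hat\varphi\ge\varphi(L')-o(1)$. For fixed $R$, condition (10) holds with $\Lambda=L$ and all sufficiently small $\delta$. Theorem 1 with $h=0$ and $L''=L$ gives, as $\delta\to0$,

$$\varphi\le\varphi(L')+C\big(1/R+R|L-L'|\big).\tag{15}$$

Passing to the limit along the sequence and then letting $R\to\infty$ proves (i). The final assertion follows from (i) and (14).

Now assume (i). We test with two problems in which $U=\{-1,1\}$. In both, we bound the optimal value by the mean cost of a grid control with independent, uniformly distributed signs $y_j$.

First fix $a$, and take $\ell=1$, $T=L_a+2$, $G=(y,\dots,y)$, and $f=\min\{1,|v_a|\}$. Then $\varphi=2$. We have
$$(S_Dw)_a(t)=\sum_{j\ge0}p_j(t)y_j,\qquad p_j(t)=\mathbb P\big(\lfloor t-D_a\rfloor_h=jh\big).$$
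For $t<L_a$, the modulus of this sum is at most $\mathbb P(D_a\le t)$, which tends to zero. For every $t$, its mean modulus over the signs is at most
$$\Big(\sum_jp_j(t)^2\Big)^{1/2}\le1-\tfrac12\,\mathbb P\big(\lfloor t-D_a\rfloor_h\ne\lfloor t-D'_a\rfloor_h\big),$$
where $D'_a$ is an independent copy of $D_a$. The last probability is $h$-periodic in $t$ with mean
$$\theta=\mathbb E\min\{1,|D_a-D'_a|/h\}.$$
Thus $\hat\varphi\le2-\theta+o(1)$, and (i) forces $\theta\to0$. Some value $\Lambda_a$ of $D'_a$ satisfies $\mathbb E\min\{1,|D_a-\Lambda_a|/h\}\le\theta$. Doing this for every arc, we find deterministic vectors $\Lambda\to L$ with $(D-\Lambda)/h\to0$ in probability. As in (14), it follows that $\hat\varphi-\varphi_h(\Lambda)\to0$ for all data.

Second, let $m=m^+-m^-\ne0$ be a relation of $L$, split into its positive and negative parts. We send the signal $y$ along two routes, which traverse each arc $a$ exactly $m_a^+$ and $m_a^-$ times, respectively. To this end, take $\ell=|m|$ and reserve one state component for each traversal. The map $G$ feeds $y$ into both routes and copies the output of each traversal, truncated to $[-1,1]$, to the next one.

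Let $f$ be minus the modulus of the difference of the two truncated final outputs, and let $T=m^+\cdot L+2$. Since $m^+\cdot L=m^-\cdot L$, we have $\varphi=0$. With travel times $\Lambda$, the final outputs are $y(t-m^\pm\cdot\Lambda)$. The two arguments lie in different grid cells for a fraction $\min\{1,|m\cdot\Lambda|/h\}$ of all times. If they do and both are nonnegative, the mean of $f$ is $-1$. For sufficiently fine discretizations we conclude that
$$\varphi_h(\Lambda)\le-\min\{1,|m\cdot\Lambda|/h\}.$$
So (i) forces $m\cdot\Lambda=o(h)$.

Finally, let $L'$ be the orthogonal projection of $\Lambda$ onto the orthogonal complement of the relations of $L$. The real span of the relations has a finite basis consisting of relations. Hence $|\Lambda-L'|=o(h)$, and (ii) holds. □

**Remark 2** Consider the upwind scheme with Courant numbers in a compact subset of $(0,1)$. By Example 2 and the central limit theorem, (ii) holds if and only if $h/\sqrt\tau\to\infty$. The usual choice $h=\tau$ therefore fails for some data. This happens although all controls are feasible, so the mechanism differs from the unstable integer feasible sets of Hante and Schmidt (2019).

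**Corollary 1** *Let Assumption 1 hold, let $d\ge2$, and consider a consistent sequence of monotone linear discretizations. From some index on, the following estimates hold.*

*(a) Every optimal control $u^*$ of (2) satisfies*
$$|\hat\varphi-\varphi|+J(u^*)-\varphi\le C\big(h+\omega(\bar h)+\mathbb E|D-L|/h\big).$$

*(b) Let $h=\tau$ and let $D=\Lambda\in(\tau\mathbb Z)^n$ be deterministic. Suppose that every relation of $L$ is a relation of $\Lambda$ and that $|\Lambda-L|\le M\tau$ for a fixed $M\ge1$. Then $|\hat\varphi-\varphi|\le C\omega(\tau)$, where $C$ also depends on $M$.*

**Proof** Part (a) follows from (9), (13), and Theorem 2(a).

For (b), note that $\hat\varphi=\varphi_\tau(\Lambda)+O(\tau)$. Estimate (15) with $L'=\Lambda$ and $R=\lceil\tau^{-1/2}\rceil$ gives $\varphi\le\varphi_\tau(\Lambda)+C\sqrt\tau$.

Conversely, let $R=\lfloor(\rho(\tau)-1)/M\rfloor$ and $\delta=\tau/2$. If $|m|_\infty\le R$ and $|m\cdot\Lambda|<\tau$, then $m\cdot\Lambda=0$. Hence $|m\cdot L|\le(\rho(\tau)-1)\tau$, and $m\cdot L=0$ by (3). Theorem 1 with $L'=L$ and $L''=\Lambda$ gives $\varphi_\tau(\Lambda)\le\varphi+C(\tau+1/R+R\tau)$. Both errors are $O(\omega(\tau))$ by (5). □

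A vector $\Lambda$ as in (b) is obtained by rounding the basis $\beta_1,\dots,\beta_d$ to the grid and forming the integer combinations that represent the $L_a$. By (a), the method of characteristics with interpolation and $\tau\le h\,\omega(\bar h)$ yields controls of the best possible worst-case accuracy.

## 5. Case study: switching in gas pipeline networks with friction

In scaled variables, the semilinear model for the pressure $p$ and the flow $q$ in a horizontal pipe is
$$\partial_tp+\partial_sq=0,\qquad\partial_tq+\partial_sp=-\lambda\frac{q|q|}p .$$
Let the gas initially be at rest at pressure $p_0$. The Riemann invariants $z^\pm=(p-p_0\pm q)/2$ satisfy

$$\partial_tz^\pm\pm\partial_sz^\pm=\psi^\pm(z^+,z^-),\tag{16}$$

with $\psi^\pm=\mp\lambda q|q|/(2p)$. Friction couples the two directions inside the pipe, so this model is not of the form (1).

We now consider $n$ pipes of lengths $L_a$, each governed by a system (16) with zero initial data. The vectors $w,v\in\mathbb R^{2n}$ collect the waves that enter and leave the pipes. The node conditions $w=G(t,u,v)$, the cost, and the values $\varphi$ and $\varphi_h$ are defined as before.

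**Assumption 2** *On each pipe, $\psi^\pm$ is bounded and Lipschitz continuous, and $\psi^\pm(0,0)=0$.*

For the gas model, this holds after truncating the friction term outside a bounded operating range with pressure bounded away from zero.

**Theorem 4** *Let Assumptions 1 and 2 hold, and let $L$ satisfy (6), as almost every $L$ does. Then $\varphi_h-\varphi\le Ch^{1/(n+2)}$ for all sufficiently small $h$.*

**Proof** Index the $2n$ wave families by $i$. Let $L_i$ be the length of the corresponding pipe, and let $i'$ be the opposite family. Denote by $Z_i(t,r)$ the value of the wave that entered at time $t$, after it has traveled the distance $r$. The state equation is $Z=\Phi_u(Z)$, where
$$\Phi_u(Z)_i(t,r)=\mathbf 1_{t\ge0}\,G_i(t,u(t),v(t))+\int_0^r\psi_i\big(Z_i(t,s),Z_{i'}(t+2s-L_i,L_i-s)\big)\,\mathrm ds .$$
Here $v_i(t)=Z_i(t-L_i,L_i)$, and $Z_i(t,r)=0$ for $t+r<0$. We extend the data and controls constantly beyond $T$.

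For possibly random $Z$, put
$$[Z]_{i,r}=\mathbb E\int_0^Te^{-\gamma t}|Z_i(t-r,r)|\,\mathrm dt,\qquad\|Z\|=\max_i\max\Big\{\sup_r[Z]_{i,r},\,M[Z]_{i,L_i}\Big\}.$$
The Lipschitz bounds give, also for random controls,
$$[\Phi_uZ-\Phi_uZ']_{i,r}\le C\big(e^{-\gamma r}/M+1/\gamma\big)\|Z-Z'\| ,$$
with $C$ independent of $M$ and $\gamma$. Choosing first $M$ and then $\gamma$ large makes $\Phi_u$ a contraction with constant $1/2$. The same argument with suprema in place of integrals gives a unique bounded Borel solution on every finite horizon. This solution is Lipschitz continuous in $r$, uniformly in $t$ and $u$.

Let $R=\lfloor h^{-1/(n+2)}\rfloor$ and $\delta=R^{-n-1}$, so that $h/\delta\le1/R$. By (6) with $\alpha=1$, condition (10) holds for $\Lambda=L'=L$ and small $h$. Take $\sigma$ from Lemma 2. Then $\sigma(t)-t$ is uniform on $(-\delta,0]$.

Given a control $u$ with state $Z$, define
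$$\tilde u(t)=u(\sigma(\lfloor t\rfloor_h)),\qquad\tilde Z_i(t,r)=Z_i(\sigma(t),r),$$
where $u$ is extended constantly to negative times. Let $\tilde v$ be the outflow of $\tilde Z$. We claim that

$$\|\tilde Z-\Phi_{\tilde u}\tilde Z\|\le C/R .\tag{17}$$

By Lemma 2(b) and (c), for each $t$ we have

$$\tilde u(t)=u(\sigma(t))\quad\text{and}\quad\tilde v(t)=v(\sigma(t))\qquad\text{with probability at least }1-C/R .\tag{18}$$

On this event, the node part of the residual is at most $C\delta$ for $t\ge\delta$. It is always bounded and vanishes for $t<0$. Its contribution to (17) is therefore at most $C/R$.

For the integral part, fix $i,t,r$ and write
$$b(s)=t+2s-L_i,\qquad H(t',t'',s)=\psi_i\big(Z_i(t',s),Z_{i'}(t'',L_i-s)\big).$$
The function $H$ is bounded and Lipschitz continuous in $s$. We have to estimate
$$Q=\int_0^r\Big[H\big(\sigma(t),b(s)+\sigma(t)-t,s\big)-H\big(\sigma(t),\sigma(b(s)),s\big)\Big]\mathrm ds .$$
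For $|\xi|\le\delta$, the substitution $s\mapsto s+\xi/2$ shows that, uniformly in $t'$,
$$\int_0^rH(t',b(s)+\xi,s)\,\mathrm ds=\int_0^rH(t',b(s),s)\,\mathrm ds+O(\delta).$$
Set
$$\bar H(t',s)=\frac1\delta\int_{-\delta}^0H(t',b(s)+\xi,s)\,\mathrm d\xi=\mathbb E\,H(t',\sigma(b(s)),s).$$
Then
$$Q=\int_0^rY_s\,\mathrm ds+O(\delta),\qquad Y_s=\bar H(\sigma(t),s)-H(\sigma(t),\sigma(b(s)),s).$$

If $\sigma(t)$, $\sigma(b(s))$, and $\sigma(b(s'))$ are independent, then $\mathbb E\,Y_sY_{s'}=0$. By Lemma 2(d), this is the case unless one of $2s-L_i$, $2s'-L_i$, and $2(s-s')$ lies in $\Delta$.

The set $\Delta\cap[-2L_i,2L_i]$ has measure at most $CR^{n-1}\delta=C/R^2$. Indeed, once $n-1$ entries of $m$ are fixed, only boundedly many values of the last entry can contribute. Hence $\mathbb E(\int_0^rY_s\,\mathrm ds)^2\le C/R^2$ and $\mathbb E|Q|\le C/R$. This proves (17).

By contraction, the state belonging to $\tilde u$ differs from $\tilde Z$ by at most $C/R$ in the norm $\|\cdot\|$. With (18) and $g=f(\cdot,u,v)$, we obtain
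$$\varphi_h\le\mathbb E\,J(\tilde u)\le\mathbb E\int_\delta^Tg(\sigma(t))\,\mathrm dt+C/R\le J(u)+C/R .$$
Taking the infimum over $u$ completes the proof. □

A simple network shows that the exponent must deteriorate with $n$. Consider a star of $n$ gas pipes whose far ends are closed. All pipes are fed from one supply, whose pressure a compressor switches between $p_0-2$ and $p_0+2$. Each pipe is attached through a linear resistor matched to its impedance. The boundary conditions are
$$q_a(t,0)=p_0+2y(t)-p_a(t,0),\qquad q_a(t,L_a)=0,\qquad y(t)\in\{-1,1\}.$$
We minimize the violation of the pressure bounds $p_0\pm3/2$ at the inlets,

$$J(y)=\sum_a\int_0^T\big(|p_a(t,0)-p_0|-3/2\big)_+\,\mathrm dt .\tag{19}$$

**Theorem 5** *Let $n\ge2$, $p_0\ge5$, $0\le64\lambda\max_aL_a\le1$, and $T\ge6\max_aL_a+4$. Let $L$ satisfy (6), and put $\tilde h=\max_a\operatorname{dist}(2L_a,h\mathbb Z)$. Then the star network has $\varphi=0$. For every $\alpha>0$ and all sufficiently small $h$,*
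$$c_\alpha\,\tilde h^{1/n+\alpha}\le\varphi_h\le Ch^{1/(n+2)} .$$

**Proof** Truncate the friction term, the couplings, and the cost outside $|z^\pm|\le2$. Then Assumptions 1 and 2 hold and $|\psi^\pm|\le8\lambda$. The boundary conditions read $z_a^+(t,0)=y(t)$ and $z_a^-(t,L_a)=z_a^+(t,L_a)$.

During a round trip, friction changes a wave by at most $16\lambda L_a\le1/4$. So $|z_a^\pm|\le5/4$, the truncation is inactive, and Theorem 4 gives the upper bound. With $y=0$ for negative times, we also get
$$|p_a(t,0)-p_0-y(t)-y(t-2L_a)|\le1/4 .$$
Hence the $a$-th integrand in (19) lies in $[1/4,3/4]$ if $y(t)=y(t-2L_a)$, and it vanishes otherwise. This means

$$E_\chi(y)/4\le J(y)\le3E_\chi(y)/4,\tag{20}$$

where the defect is formed with the travel times $2L$ and $\chi(2m\cdot L)=(-1)^{m_1+\dots+m_n}$. Lemma 3(a) gives $\varphi=0$.

It remains to find a short vector with odd coordinate sum. Consider the norm
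$$\|m\|_*=\max\{|m|_\infty,\ |2m\cdot L|/\tilde h\}$$
on $\mathbb R^n$, and let $\mu_1\le\dots\le\mu_n$ be the successive minima of $\mathbb Z^n$. The unit ball has volume at least $c\tilde h$, and (6) gives $\mu_1\ge c\tilde h^{-1/(n+\alpha)}$. By Minkowski's second theorem (Cassels, 1957), the product of this volume and all successive minima is at most $2^n$. Therefore
$$\mu_n\le C\tilde h^{-(1+\alpha)/(n+\alpha)} .$$

Take $n$ linearly independent integer vectors of norm at most $\mu_n$. The integer points of their closed parallelepiped generate $\mathbb Z^n$. So one of these points, say $m$, has odd coordinate sum, and $\|m\|_*\le n\mu_n$. For small $h$ we have $|2m\cdot L|\le n\mu_n\tilde h\le1$.

Lemma 3(b) and (c) now give $1\le2n\mu_nE_\chi(y)$ for every grid control. Since $(1+\alpha)/(n+\alpha)\le1/n+\alpha$, the lower bound follows from (20). □

The example also explains why we penalize the pressure bounds. Take a single pipe, for which (20) remains valid. The control $y(t)=(-1)^{\lfloor t/(2L_1)\rfloor}$ satisfies the bounds exactly. If $2L_1\notin h\mathbb Z$, no grid control does: by Lemma 3(c) it would have no jump in $(0,4L_1+3)$, and its defect would then be positive. Hard pressure bounds can thus make the grid problem infeasible for almost every $h$, even if the PDE is solved exactly.

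## 6. Conclusion

For transport networks with switched node conditions and rational rank at least two, we determined the worst-case loss caused by a control grid. For generic travel times its order is the reciprocal of the number of arcs. The first-order estimates known for ODEs and distributed controls thus do not extend to switching at the nodes. We also characterized the monotone linear schemes whose optimal values converge for all data.

These are worst-case statements for problems without state constraints or limits on switching, and particular instances may converge faster. With friction, the exact exponent between $1/(n+2)$ and $1/n$ remains open. So do the extension of Theorem 3 to nonmonotone schemes and the treatment of quasilinear equations, in which the travel times depend on the state.
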